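# An Exact Width Law for the Polar Certificate in Noisy Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadipatri, Haeffele, Agterberg and Vidal bound the generalization error of parallel positively homogeneous networks by two terms. The optimization error is proportional to the amount by which a polar exceeds one, and the statistical error grows with the width $R$. We determine how small the first term can be in Gaussian matrix sensing when the regularization is a fraction $\theta<1$ of the noise level. For $N$ measurements of an $n\times n$ matrix and $N/n\ll R\le R_c$, the least polar of a stationary point is

$$
1+\frac{(1-\theta)N}{4nR}\Big[1-(R/R_c)^{5/3}+o(1)\Big],\qquad R_c=\Big(\frac{125(1-\theta)^3N^3}{36\pi^2n}\Big)^{1/5}.
$$

Every second-order stationary point attains this value. For a target of bounded rank, the law holds throughout $n^{9/7}\ll N\ll n^2$, at any positive noise level. The optimization error therefore first vanishes at width $(1+o(1))R_c$, where the number of parameters per sample diverges. We also obtain the exact objective gap and excess risk at each such width.

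## 1 INTRODUCTION

A stationary point of a parallel positively homogeneous network solves the associated convex problem when the polar of its residual is at most one (Haeffele and Vidal, 2015). Tadipatri et al. (2025) use this certificate to control generalization. For sensing of an $m\times n$ matrix $M^*$, their Corollary 1 has the optimization error $\lambda\|M^*\|_*(\text{polar}-1)$ and a statistical error of order $\sqrt{R(m+n)/N}$, up to logarithms and norm factors. They remark that the first term can vanish once $R\ge\operatorname{rank}M^*$. How far the bound can be pushed depends on how small the polar can actually be at width $R$. We answer this question for regularization below the noise level.

**Related work.** When $\lambda$ exceeds a constant multiple of the noise level, the convex solution has rank at most $1.1\operatorname{rank}M^*$ (McRae, 2024), which supports the remark in that regime. Sharp landscape results hold under restricted isometry at the order of the width (Ouyang et al., 2025; McRae and Zhang, 2026). They require $N\gtrsim R(m+n)$, which fails at our widths. For smooth semidefinite programs with $N$ constraints, width $\sqrt{2N}$ is generically sufficient (Boumal et al., 2016).

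The closest results concern Max-Cut programs. Mei et al. (2017) bound the relative objective gap of width-$R$ local optima by $O(1/R)$. For random costs, Bhardwaj and Narayanan (2026) obtain a loss of order $1/R$ by Gaussian comparison. Hastings (2000) and Aspelmeier and Moore (2004) predicted the solution rank $n^{2/5}$, and the preprint [RSDP] determines the rank and the rank-constrained optimal value. The picture of a solution that fills the edge of a random spectrum comes from this literature.

For matrix regression, precise asymptotics have been derived when $N\asymp n^2$ (Erba et al., 2025; Martin et al., 2026). By extrapolating beyond that regime, Defilippis et al. (2025) predicted an overfitting error of order $(N/n^2)^{2/5}$ in a symmetric model. Zhou et al. (2023) proved consistency of nuclear norm interpolation when $m/n\to\infty$.

**Paper contributions.** We prove a lower bound on the polar of *every* stationary point, including saddles, and show that its constant is exact at each width. Optimal values alone do not give this: weak duality loses a factor of two at small widths and more near $R_c$. We show instead that every stationary point with a small polar satisfies, to leading order, the optimality conditions of a denoising problem. To our knowledge, the resulting formulas for the polar, rank, objective gap and risk are the first proved for this model with $N\ll n^2$.

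**Outline.** §2 sets up the problem, §3 states the theorems, and §4 gives their consequences. All proofs are in the supplementary material.

**Notation.** Limits are as $n\to\infty$, and all parameters may depend on $n$. We write $a\ll b$ for $a=o(b)$, and "w.h.p." for "with probability tending to one". The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Positive constants $c,C$ may change between lines.

## 2 PROBLEM FORMULATION

Let $X_1,\dots,X_N\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. The labels are $\langle M^*,X_i\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. After dividing by $\sqrt N$,

$$
y=\mathcal AM^*+\xi,\qquad (\mathcal AM)_i=\langle X_i,M\rangle/\sqrt N,\qquad \xi\sim\mathcal N(0,\sigma^2I/N).
$$

Tadipatri et al. use entries of variance $1/(mn)$. This rescales $M$ and $\lambda$ and leaves the polar unchanged. For $U\in\mathbb R^{m\times R}$ and $V\in\mathbb R^{n\times R}$, the non-convex and convex objectives are

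$$
\mathsf{NC}(U,V)=\tfrac12\|y-\mathcal A(UV^T)\|^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad
\mathsf C(M)=\tfrac12\|y-\mathcal AM\|^2+\lambda\|M\|_*.
$$

The *polar excess* is

$$
\mathfrak e=\Big[\lambda^{-1}\big\|\mathcal A^*\big(y-\mathcal A(UV^T)\big)\big\|_2-1\Big]_+ .
$$

A stationary point of $\mathsf{NC}$ has $\mathfrak e=0$ exactly when $UV^T$ minimizes $\mathsf C$. A *second-order point* is a stationary point with positive semidefinite Hessian. Such points exist at every width, since $\mathsf{NC}$ attains its minimum.

## 3 POLAR BOUNDS

Put $d=(\sqrt m+\sqrt n)^2$. The noise level is $\lambda_0=\sigma\sqrt{d/N}$, the asymptotic value of $\|\mathcal A^*\xi\|_2$.

**Assumption 1 (Data model).** $n\le m=O(n)$, $\sigma>0$, and $\operatorname{rank}M^*\le R^*$ for some $R^*\ge1$.

The singular values of $M^*$ are unrestricted.

**Assumption 2 (Regularization).** $\theta:=\lambda/\lambda_0$ lies in $(0,\theta_0]$ for a constant $\theta_0<1$.

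In particular, $\lambda$ may tend to zero arbitrarily fast. Define

$$
R_c=\Big(\frac{500(1-\theta)^3N^3\sqrt{mn}}{9\pi^2d^2}\Big)^{1/5},\qquad \bar R=\min\{R,R_c\},\qquad \varepsilon=\frac N{d\bar R},\qquad \omega=\Big(\frac{\bar R}{R_c}\Big)^{5/3}.
$$

**Assumption 3 (Width).** $N/d\ll\bar R\ll (N/d)^2/R^*$.

This holds for every $R\gg N/d$ when

$$
(R^*)^{5/7}n^{9/7}\ll N\ll n^2. \tag{1}
$$

**Theorem 1 (Lower Bound).** *Under Assumptions 1–3, w.h.p. every stationary point of $\mathsf{NC}$ satisfies*

$$
\mathfrak e\ \ge\ (1-\theta)\,\varepsilon\,\big(1-\omega-o(1)\big).
$$

**Theorem 2 (Attainment).** *Under Assumptions 1–3, w.h.p. every second-order point of $\mathsf{NC}$ satisfies*

$$
\mathfrak e=(1-\theta)\,\varepsilon\,\big(1-\omega+o(1)\big),\qquad \operatorname{rank}(UV^T)=(1+o(1))\bar R,
$$

$$
\|UV^T-M^*\|_F^2=\sigma^2(1-\theta)^2\,\varepsilon\,\big(1+\tfrac37\omega^2+o(1)\big).
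$$

**Remarks.** The error terms are uniform over the points in question. For $N/d\ll R\ll R_c$, the theorems give

$$
\mathfrak e\cdot\frac{Rd}{N}\ \ge\ 1-\theta-o(1),
$$

with equality at second-order points. The quantities that drive the two error terms of Tadipatri et al. are thus reciprocal. Theorem 1 also bounds narrower networks, by padding with zero columns.

Theorem 1 applies equally to the regularizer $\sum_j\|u_j\|\|v_j\|$ of their Corollary 1. At a stationary point, set both columns to zero whenever $u_jv_j^T=0$, and rescale the other pairs to equal norms. The result is a stationary point of $\mathsf{NC}$ with the same residual. Global minimizers for the two regularizers have the same products, so the bound is attained there too.

## 4 APPLICATIONS

In this section Assumptions 1–2 and condition (1) hold, and $\hat M$ is any minimizer of $\mathsf C$.

**Corollary 1 (Width of the Certificate).** *W.h.p., $\operatorname{rank}\hat M=(1+o(1))R_c$. Hence the least width at which some stationary point has zero optimization error is $(1+o(1))R_c$.*

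**Remarks.** At this width $R(m+n)/N\asymp(n^2/N)^{2/5}\to\infty$. For a rank-one target and $N=n^{3/2}$, parameter counting suggests width $n^{1/2}$ and the generic bound is of order $n^{3/4}$. The true order is $n^{7/10}$. This does not contradict the inequality of Tadipatri et al. It shows that their remark about $R\ge R^*$ cannot extend below the noise level.

**Corollary 2 (Empirical Gap).** *If $R\gg N/d$, then w.h.p. every second-order point satisfies*

$$
\mathsf{NC}(U,V)-\mathsf C(\hat M)=\theta(1-\theta)^2\sigma^2\varepsilon\Big[\tfrac12+\tfrac32\omega-\tfrac3{14}\omega^2-\tfrac{25}{14}\omega^{3/5}+o(1)\Big].
$$

**Remarks.** Theorem 1 of Tadipatri et al. bounds this gap by $\lambda\|\hat M\|_*\mathfrak e$. If $\lambda_0\|M^*\|_*\ll\sigma^2$, that bound equals $\theta(1-\theta)^2\sigma^2\varepsilon(1-\omega+o(1))$. For $R\ll R_c$ it is therefore asymptotically twice the true gap.

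**Corollary 3 (Risk of the Certified Solution).** *If $m=n$, then w.h.p.*

$$
\|\hat M-M^*\|_F^2=(1+o(1))\,\frac5{14}\Big(\frac{36\pi^2}{125}\Big)^{1/5}(1-\theta)^{7/5}\,\sigma^2\Big(\frac N{n^2}\Big)^{2/5}.
$$

*The population loss of $\hat M$ exceeds its empirical loss by $(1-\theta^2+o(1))\sigma^2/2$.*

**Remarks.** The certified solution is consistent, but its generalization gap stays of order $\sigma^2$. No sharpening of the statistical error can make the bound vanish there, although $N\gg R^*(m+n)$.

## 5 CONCLUSIONS

Below the noise level, the least polar excess in matrix sensing decays as the reciprocal of the width and then reaches zero at $R_c\asymp N^{3/5}n^{-1/5}$. Our results are asymptotic and use Gaussian measurements. The upper bound in Assumption 3 makes the error in estimating the signal negligible beside the error from fitting noise. We do not know whether the polar law persists without it.

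---

# Supplementary Materials

§A lifts the problem and defines four good events. §B and §C prove the results deterministically on these events. §D shows that the events hold w.h.p., using the published facts stated in §E.

## A THE LIFTED PROBLEM

**Normalization.** Let $\nu=\sqrt{d/N}$. Condition on $\xi$, whose norm is $(1+o(1))\sigma$ w.h.p., and divide $y$, $M^*$, $UV^T$ and $\lambda$ by $\|\xi\|$. We may then take $\|\xi\|=1$ and $\theta=\lambda/\nu$. This changes $\theta,R_c,\bar R,\varepsilon$ by factors $1+o(1)$, which the statements absorb. The assumptions give

$$
\varepsilon=\frac1{\nu^2\bar R}\to0,\qquad \iota:=\nu\sqrt{R^*}\ll\sqrt\varepsilon,\qquad \varepsilon\gtrsim n^{-2/5},\qquad R^*\ll\bar R\le R_c\ll n .
$$

**The lift.** For $q\in\mathbb R^N$ and a symmetric matrix $Z$ of order $m+n$ with upper right block $Z_{12}$, set

$$
A_q=\frac1\nu\begin{pmatrix}0&\mathcal A^*q\\(\mathcal A^*q)^T&0\end{pmatrix},\qquad [Z]=\frac2\nu Z_{12},\qquad |Z|=\frac{\|Z\|_F}{\nu}.
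$$

Then $\langle A_q,Z\rangle=\langle q,\mathcal A[Z]\rangle$. With $J=\operatorname{diag}(I_m,-I_n)$ we have $\nu^2\|[Z]\|_F^2=\|Z\|_F^2-\langle Z,JZJ\rangle$, so $\|[Z]\|_F\le\sqrt2|Z|$. Since $JA_qJ=-A_q$,

$$
\|[Z]\|_F=|Z|\quad\text{if $Z$ is supported on the positive eigenspace of some }A_q. \tag{2}
$$

Let $F=\sqrt{\nu/2}\binom UV$, $M=UV^T=[FF^T]$ and $\rho=(y-\mathcal AM)/\theta$. Then

$$
\mathsf{NC}/\theta=\|y-\mathcal A[FF^T]\|^2/(2\theta)+\|F\|_F^2 .
$$

Stationarity means $A_\rho F=F$, and the polar is $\|A_\rho\|_2$. The second-order condition is

$$
\frac1{2\theta}\big\|\mathcal A[\dot FF^T+F\dot F^T]\big\|^2+\langle\dot F,(I-A_\rho)\dot F\rangle\ge0\quad\text{for all }\dot F. \tag{3}
$$

At a stationary point $F^TJF=0$, that is, $U^TU=V^TV$. After a rotation, the columns of $F$ are orthogonal with squared norms $z_1\ge\dots\ge z_R$. They then give a singular value decomposition of $M$, with singular values $z_i/\nu$.

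**The spectral edge.** Let $T=I-A_\xi$, with eigenvalues $t_1\le t_2\le\cdots$ and orthonormal eigenvectors $\phi_i$. Let $\kappa=\varepsilon^{5/6}$, let $P$ project onto the eigenvalues at most $\kappa$, and let $\ell=\operatorname{rank}P$. Write

$$
T_1=PT,\qquad T_2=(I-P)T,\qquad b(Z)=\langle T_2,Z\rangle .
$$

Inverse powers of $T_2$ are taken on its range and are zero on the range of $P$. An *edge matrix* is a symmetric $Y$ with $Y=PYP$. Define

$$
t(x)=\Big(\frac{3\pi x}{4\sqrt{2d}\,(mn)^{1/4}}\Big)^{2/3},\qquad
f(x)=\frac{1-\theta}{\nu^2x}-\frac25t(x)=\frac{1-\theta}{\nu^2x}\Big[1-\Big(\frac x{R_c}\Big)^{5/3}\Big].
$$

The function $f$ is decreasing, $f(\bar R)=(1-\theta)\varepsilon(1-\omega)$, and $t(\bar R)=\frac52(1-\theta)\varepsilon\omega$.

**Good events.** Let $\mathcal A'$ be $\mathcal A$ followed by projection onto $\xi^\perp$.

**(G1)** $t_i=(1+o(1))t(i)+o(\varepsilon)$ for $i=o(n)$, and $t_i\ge c\,t(i)-o(\varepsilon)$ for all $i$. Also $\operatorname{tr}T_2^{-1}=(1+o(1))d$.

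It follows that $\ell\asymp n\kappa^{3/2}$, and that $\phi_i$ lies in the range of $P$ for $i=O(\bar R)$.

**(G2)** For all $Z\succeq0$, all edge matrices $\Delta$ and all $D\in\mathbb R^{m\times n}$, the matrix $H=[Z+\Delta]+D$ satisfies

$$
\big|\|\mathcal A'H\|-\|H\|_F\big|\le o(1)\|H\|_F+\sqrt{(2+o(1))\,b(Z)\operatorname{tr}Z}+\frac{Cb(Z)}{\sqrt\kappa}+o(\sqrt\varepsilon)\big(\operatorname{tr}Z+\|\Delta\|_*\big)+2\nu\|D\|_* .
$$

**(G3)** Fix $L$. Let $q\perp\xi$, and let $Y\succeq0$ and $\Delta$ be edge matrices, with $\|q\|,|Y|,|\Delta|\le L\sqrt\varepsilon$ and $\operatorname{tr}Y,\|\Delta\|_*\le L$. Then there is $K=(I-P)KP$ with $\|T_2^{1/2}K\|_2\le L\sqrt\varepsilon$ such that $Y^K=(I+K)Y(I+K)^T$ satisfies

$$
\langle T-A_q,Y^K\rangle\le\langle A_q,\Delta\rangle+\langle T_1,Y\rangle-\tfrac12\|q\|^2\operatorname{tr}Y+\|q\|\,|Y+\Delta|+o(\varepsilon).
$$

The error is uniform in $(q,Y,\Delta)$. Note that $\|K\|_2\le L\sqrt{\varepsilon/\kappa}=o(1)$.

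**(G4)** $\|\mathcal AB\|\le(1+o(1))\|B\|_F$ whenever $\operatorname{rank}B\le2$. If $R\le n$ and $j=\lfloor R/2\rfloor$, then

$$
\|\mathcal A^*(p_1)\hat V\|_F^2+\|\mathcal A^*(p_2)\hat V\|_F^2\ge cj\nu^2
$$

for all orthonormal $p_1,p_2$ and all $\hat V\in\mathbb R^{n\times j}$ with orthonormal columns.

By a diagonal argument, (G3) may be assumed for every fixed $L$ once $n$ is large. In §B and §C we argue along an arbitrary sequence of good realizations and stationary points. This gives the uniformity claimed in the theorems.

## B STRUCTURE OF STATIONARY POINTS

Consider a stationary point with $\mathfrak e=O(\varepsilon)$. Delete from $F$ its zero columns, then its first $R^*$ columns and its last column, if present. Call the result $F^\circ$. Put

$$
Z=F^\circ F^{\circ T},\quad k=\operatorname{rank}Z,\quad \tau=\operatorname{tr}Z,\quad E=\langle T_1,Z\rangle,\quad b=b(Z),\quad h=\|M-M^*\|_F .
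$$

Let $\Pi$ project onto the range of $Z$, and let $\Pi^\perp=I-\Pi$. Write $\rho=\beta\xi+q$ with $q\perp\xi$, and set $s=\|q\|$.

By (2) and the Eckart–Young theorem, $|Z|\le h$. Hence $M-M^*=[Z]+D$, where $\operatorname{rank}D\le2R^*+1$ and $\nu\|D\|_*\lesssim\iota h$.

### B.1 A Priori Estimates

**Lemma 1.** *We have $h,s=O(\sqrt\varepsilon)$, and $E$, $b$, $\beta-1$ and $\tau-(1-\theta)$ are all $O(\varepsilon)$. Moreover $k\gtrsim\bar R$, and*

$$
(\beta-1)\tau=E+b+\theta s^2+o(\varepsilon). \tag{4}
$$

*Proof.* Apply (G3) with $\Delta=0$ and $Y$ the average of $\phi_i\phi_i^T$ over $i\le\lceil\bar R\rceil$. Since $\operatorname{tr}Y^K=1+o(1)$, every $p\perp\xi$ with $\|p\|\le L\sqrt\varepsilon$ satisfies

$$
\|A_{\xi+p}\|_2\ge1+\tfrac12\|p\|^2-\|p\|\sqrt\varepsilon-C\varepsilon ,
$$

where $C$ does not depend on $L$. By (G1), $\|A_\xi\|_2=1+o(\varepsilon)$. For a large constant $L$, the right side therefore exceeds $\|A_\xi\|_2+\|p\|\sqrt\varepsilon$ on the sphere $\|p\|=L\sqrt\varepsilon$. Convexity along rays extends that lower bound outside the sphere. Combining the two ranges gives $\|A_{\xi+p}\|_2\ge1-C\varepsilon+\|p\|\sqrt\varepsilon$ for all $p\perp\xi$. By homogeneity and $\|A_\rho\|_2\le1+\mathfrak e$,

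$$
|\beta|+s\sqrt\varepsilon\le1+C\varepsilon. \tag{5}
$$

Take inner products of $\theta\rho=\xi-\mathcal A([Z]+D)$ with $\xi$ and with $\rho$. Using $\langle A_\rho,Z\rangle=\tau$, we obtain

$$
\tau=1-\theta\beta+E+b+O(\iota h),\qquad \tau=\beta(1-\theta\beta)-\theta s^2+O(\iota h). \tag{6}
$$

Thus $\tau\lesssim1+\iota h$, and

$$
(1-\beta)(1-\theta\beta)+E+b+\theta s^2=O(\iota h). \tag{7}
$$

Here $1-\theta\beta\in[c,3]$ and $1-\beta\ge s\sqrt\varepsilon-C\varepsilon$ by (5), while $E\ge-o(\varepsilon)\tau$ by (G1). Therefore

$$
|1-\beta|+s\sqrt\varepsilon+|E|+b+\theta s^2\lesssim\varepsilon+\iota h .
$$

Since $\|\mathcal A'(M-M^*)\|=\theta s$, event (G2) now gives

$$
h\lesssim\sqrt{\varepsilon+\iota h}+(\varepsilon+\iota h)/\sqrt\kappa .
$$

As $\iota\ll\sqrt\varepsilon\ll\sqrt\kappa$, this forces $h\lesssim\sqrt\varepsilon$, and then $\iota h=o(\varepsilon)$. The stated estimates follow, and (7) gives (4). Finally, $k\ge\tau^2/\|Z\|_F^2\gtrsim\bar R$. ∎

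### B.2 Reduction to Denoising

Define

$$
\mu=\beta-1+s^2/2=O(\varepsilon),\qquad S=T_1+\nu^{-2}Z-\mu I .
$$

The matrix $S$ is the gradient of $\langle T_1,Z\rangle+\frac12|Z|^2-\mu\operatorname{tr}Z$. The next result says that $Z$ is approximately stationary for this denoising objective, with polar excess at most $\mathfrak e$.

**Proposition 1.** *We have $h=s+o(\sqrt\varepsilon)=|Z|+o(\sqrt\varepsilon)$ and $b=\tau s^2/2+o(\varepsilon)$. In addition:*

**(S1)** $\langle S,Z\rangle=o(\varepsilon)$.

**(S2)** *If $B\succeq0$ is an edge matrix with $\operatorname{tr}B=O(1)$ and $|B|=O(\sqrt\varepsilon)$, then $\langle S+\mathfrak e\Pi^\perp,B\rangle\ge-o(\varepsilon)$.*

**(S3)** *If $B=\Pi B\Pi\succeq0$ with $\operatorname{tr}B=O(1)$ and $\|B\|_2=O(1/\bar R)$, then $\|B-PBP\|_*=o(1)$ and $\langle S,B\rangle=o(\varepsilon)$.*

*Proof.* The matrix $I-A_\rho=\beta T-(\beta-1)I-A_q$ vanishes on the range of $\Pi$ and is at least $-\mathfrak eI$. Hence it is at least $-\mathfrak e\Pi^\perp$. Pair it with the matrix $Y^K$ from (G3). Since $\|K\|_2=o(1)$ and $\langle T,Y^K\rangle=o(1)$, every admissible $Y,\Delta$ satisfies

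$$
\langle A_q,\Delta\rangle+\langle T_1-\mu I+\mathfrak e\Pi^\perp,Y\rangle+s|Y+\Delta|\ge-o(\varepsilon). \tag{8}
$$

**Proof of (S1).** Let $Z_1=PZP$. Since $\|(I-P)F^\circ\|_F^2\le b/\kappa=o(1)$, we have $\|Z-Z_1\|_*=o(1)$. Taking $Y=Z_1$ and $\Delta=0$ in (8), and using (4), gives

$$
s|Z_1|\ge b+\theta s^2+\tau s^2/2-o(\varepsilon). \tag{9}
$$

In the other direction, (G2) gives $h\le\theta s+\sqrt{2\tau b}+o(\sqrt\varepsilon)$. Multiply this by $s$ and subtract (9):

$$
s(h-|Z_1|)+\big(\sqrt b-s\sqrt{\tau/2}\big)^2\le o(\varepsilon).
$$

Both terms are nonnegative, because $|Z_1|\le|Z|\le h$. So $b=\tau s^2/2+o(\varepsilon)$. Since $\theta+\tau=1+o(1)$, the bound on $h$ becomes $h\le s+o(\sqrt\varepsilon)$. Inequality (9) becomes $s(s-|Z_1|)\le o(\varepsilon)$, whence $[s-|Z_1|]_+^2=o(\varepsilon)$.

Thus $s$, $|Z_1|$, $|Z|$ and $h$ agree up to $o(\sqrt\varepsilon)$. By (4),

$$
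E-\mu\tau=-s^2+o(\varepsilon), \tag{10}
$$

which is (S1).

**Proof of (S2).** Fix $\eta>0$, and take $Y=Z_1+\eta B$ and $\Delta=0$ in (8). Using $s|Y|\le(s^2+|Y|^2)/2$ and (10), we get

$$
\eta\langle S+\mathfrak e\Pi^\perp,B\rangle+\eta^2|B|^2/2\ge-o(\varepsilon).
$$

Divide by $\eta\varepsilon$, let $n\to\infty$, and then let $\eta\to0$. This proves (S2). The same argument with $Y=Z_1$ and $\Delta=\pm\eta B$ shows that such $B$ satisfy

$$
\langle A_q,B\rangle=-\nu^{-2}\langle Z,B\rangle+o(\varepsilon). \tag{11}
$$

**Proof of (S3).** Here $|B|=O(\sqrt\varepsilon)$, and stationarity gives

$$
\beta\langle T_1,B\rangle+\beta\,b(B)=(\beta-1)\operatorname{tr}B+\langle A_q,B\rangle. \tag{12}
$$

By (G2), $|\langle A_q,B\rangle|\lesssim\varepsilon+\sqrt{\varepsilon b(B)}+b(B)\sqrt{\varepsilon/\kappa}$. Since $\langle T_1,B\rangle\ge-o(\varepsilon)$, it follows that $b(B)$ and $\langle T_1,B\rangle$ are $O(\varepsilon)$.

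As before, $B_1=PBP$ then satisfies $\|B-B_1\|_*=o(1)$. Together with $\|B-B_1\|_2=O(1/\bar R)$, this gives $|B-B_1|=o(\sqrt\varepsilon)$. Apply (G2) to $[B-B_1]$:

$$
\langle A_q,B-B_1\rangle\le s\sqrt{2b(B)\operatorname{tr}B}+o(\varepsilon)\le b(B)+\tfrac12s^2\operatorname{tr}B+o(\varepsilon).
$$

Insert this, and (11) for $B_1$, into (12). The result is $\langle S,B\rangle\le o(\varepsilon)$. The reverse inequality is (S2) for $B_1$, because $\langle\Pi^\perp,B_1\rangle=o(1)$ and $\langle S,B-B_1\rangle=o(\varepsilon)$. ∎

We record one consequence. Suppose $k=O(\bar R)$, and let $j=\lceil\eta\bar R\rceil$. The span of $\phi_1,\dots,\phi_{k+j}$ contains a $j$-dimensional subspace orthogonal to the range of $\Pi$. Apply (S2) to its projector divided by $j$. This gives $\mu-\mathfrak e\le t_{k+j}+o(\varepsilon)$. Letting $\eta\to0$,

$$
\mu-\mathfrak e\le t(k)+o(\varepsilon). \tag{13}
$$

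### B.3 Proof of Theorem 1

The claim is trivial if $R\ge R_c$ or $\mathfrak e>\varepsilon$. Otherwise the results above apply, with $k\le R=\bar R$ and $k\gtrsim R$. Property (S3) with $B=\Pi/k$ gives

$$
\mu=\frac{\langle T_1,\Pi\rangle}k+\frac{1-\theta}{\nu^2k}+o(\varepsilon).
$$

It also shows that the numbers $\phi_i^T\Pi\phi_i\in[0,1]$, for $i\le\ell$, sum to $(1-o(1))k$. Placing this mass on the smallest eigenvalues and using (G1), we get $\langle T_1,\Pi\rangle/k\ge\frac35t(k)-o(\varepsilon)$. By (13),

$$
\mathfrak e\ge f(k)-o(\varepsilon)\ge f(R)-o(\varepsilon).\qquad∎
$$

## C SECOND-ORDER POINTS

### C.1 The Hessian Bound

**Lemma 2.** *Every second-order point has $\mathfrak e=O(\varepsilon)$. If $\mathfrak e>0$, then $\operatorname{rank}M=R$ and $\mathfrak e\le(1+o(1))z_{R-1}/\nu^2$.*

*Proof.* Suppose $\mathfrak e>0$, and let $a$ be a unit eigenvector of $A_\rho$ with eigenvalue $1+\mathfrak e$. It is orthogonal to the columns of $F$. If $Fw=0$ for some $w\ne0$, then $\dot F=aw^T$ violates (3). So $\operatorname{rank}M=R\le n$.

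**A general inequality.** Let $F'$ consist of some columns of $F$ other than the last two. Put $Q=(1+2\mathfrak e)I-A_\rho\succ0$, and define $\Sigma\succ0$ on $\mathbb R^N$ by

$$
\tfrac12p^T\Sigma p=\tfrac\theta2\|p\|^2+\|Q^{-1/2}A_pF'\|_F^2=\tfrac\theta2\|p\|^2+\max_{G}\big\{2\langle G,A_pF'\rangle-\langle G,QG\rangle\big\}.
$$

We claim that if $\Sigma$ has at most one eigenvalue below $\gamma$, then

$$
\mathfrak e\le(1+o(1))\,z_{R-1}/(\gamma\nu^2). \tag{14}
$$

Choose a unit vector $w$, supported on the last two coordinates, such that $v=\mathcal A[Fwa^T+a(Fw)^T]$ is orthogonal to the exceptional eigenvector. By (2) and (G4), $\|v\|^2\le(2+o(1))z_{R-1}/\nu^2$.

Use (3) in the direction $aw^T+G$, with $G$ placed in the columns of $F'$. This gives

$$
\mathfrak e\le\min_G\Big\{\frac{\|v+\mathcal A[GF'^T+F'G^T]\|^2}{2\theta}+\langle G,QG\rangle\Big\}=\tfrac12v^T\Sigma^{-1}v\le\frac{\|v\|^2}{2\gamma}.
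$$

For the equality, write $\|x\|^2/(2\theta)=\max_p\{\langle p,x\rangle-\theta\|p\|^2/2\}$ and exchange the minimum and maximum of the strictly convex–concave quadratic. This proves (14).

**The order of $\mathfrak e$.** Let $F'$ be the first $j=\lfloor R/2\rfloor$ columns, and let $\hat V$ hold the corresponding right singular vectors of $M$. Then

$$
\|A_pF'\|_F^2\ge z_j\|\mathcal A^*(p)\hat V\|_F^2/(2\nu^2),\qquad \|Q\|_2\le2+3\mathfrak e .
$$

By (G4), every two-dimensional subspace contains a unit vector $p$ with $p^T\Sigma p\ge\gamma:=cjz_j/(1+\mathfrak e)$. So (14) applies and gives $\mathfrak e\lesssim(1+\mathfrak e)/(\nu^2R)\le(1+\mathfrak e)\varepsilon$. Hence $\mathfrak e=O(\varepsilon)$, and §B applies.

**The constant.** Now let $F'$ be $F^\circ$ without its last column, and let $Z'=F'F'^T$. Then $\operatorname{tr}Z'=\tau-o(1)$ and $Z'\preceq Z$. Fix a large $L$, and take any $p\perp\xi$ with $\|p\|=L\sqrt\varepsilon$. Apply (G3) to $q+p$, with $Y=PZ'P$ and $\Delta=0$. By Lemma 1,

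$$
\langle I-A_\rho-A_p,Y^K\rangle\le-\tfrac\tau2\|p\|^2+CL\varepsilon, \tag{15}
$$

with $C$ independent of $L$. Write $Y^K=(F'+G)(F'+G)^T$, where $G=KF'-(I-P)F'$. Since $A_\rho F'=F'$, the left side of (15) equals

$$
\langle G,(I-A_\rho)G\rangle-2\langle G,A_pF'\rangle-\langle A_p,Z'\rangle-\langle A_p,GG^T\rangle .
$$

We have $\|G\|_F=o(1)$, $b(GG^T)=O_L(\varepsilon)$ and $|GG^T|\le2|Z'|$. By (G2), the last two terms are at most $CL\varepsilon$ in absolute value. Replacing $I-A_\rho$ by $Q$ costs $o(\varepsilon)$. Therefore

$$
p^T\Sigma p\ge(\theta+\tau-C/L)\|p\|^2\quad\text{for all }p\perp\xi .
$$

As $L$ is arbitrary, (14) holds with $\gamma=1-o(1)$. ∎

### C.2 Proof of Theorem 2

By Lemma 2, the results of §B apply. Recall that $F^\circ$ omits the last nonzero column of $F$. Lemma 2 therefore gives a number $\mathfrak e'=(1-o(1))\mathfrak e$ such that

$$
Y:=Z-\nu^2\mathfrak e'\Pi\succeq0 .
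$$

**Locating the threshold.** Let $j=\lceil\eta\bar R\rceil$, with $\eta$ small enough that $j<k$. The range of $\Pi$ contains a $j$-dimensional subspace orthogonal to $\phi_1,\dots,\phi_{k-j}$. Let $B$ be its projector divided by $j$.

By (S3), $\operatorname{tr}(PB)\to1$, so $k-j<\ell=o(n)$. Since $\nu^{-2}\langle Z,B\rangle\ge\mathfrak e'$, property (S3) also gives

$$
(1-o(1))\,t(k-j)\le\mu-\mathfrak e+o(\varepsilon).
$$

If $\bar R=R_c$, then $t(\bar R)\asymp\varepsilon$, and this forces $k=O(\bar R)$. If $\bar R=R$, then $k\le\bar R$. In both cases (13) applies. Letting $\eta\to0$, we obtain $\mu-\mathfrak e=t_k+o(\varepsilon)$.

**Identifying $Y$.** Put

$$
Y_0=\nu^2\sum_{i\le k}(t_k-t_i)\phi_i\phi_i^T,\qquad S_0=\sum_{k<i\le\ell}(t_i-t_k)\phi_i\phi_i^T-t_k(I-P).
$$

Then

$$
S+\mathfrak e'\Pi^\perp=S_0+\nu^{-2}(Y-Y_0)+o(\varepsilon)I .
$$

The inner product of this matrix with $Y$ is $o(\varepsilon)$, by (S1) and (S3). Its inner product with $Y_0$ is at least $-o(\varepsilon)$, by (S2). Moreover $\langle S_0,Y_0\rangle=0$, and

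$$
\langle S_0,Y\rangle\ge-|t_k|\operatorname{tr}\big((I-P)Z\big)=-o(\varepsilon).
$$

Subtracting the two inner products gives $|Y-Y_0|^2=o(\varepsilon)$. Both matrices have rank $O(\bar R)$, so $\|Y-Y_0\|_*=o(1)$.

**Polar and rank.** Comparing traces gives $\tau-\nu^2\mathfrak ek=\frac25\nu^2k\,t(k)+o(1)$. Equivalently,

$$
\mathfrak e=f(k)+o(\varepsilon).
$$

If $\mathfrak e>0$, then $k=R-R^*-1=(1-o(1))R$, and $f(k)\ge-o(\varepsilon)$ forces $R\le(1+o(1))R_c$. If $\mathfrak e=0$, then $k=(1+o(1))R_c$, and $k\le R$. In both cases $k=(1+o(1))\bar R$. This proves the formulas for the polar and the rank.

**Risk.** Since $Z=Y+\nu^2\mathfrak e'\Pi$ and $Y=\Pi Y\Pi$,

$$
|Z|^2=|Y|^2+2\mathfrak e'\operatorname{tr}Y+\nu^2\mathfrak e'^2k=\nu^2\sum_{i\le k}(t_k-t_i+\mathfrak e)^2+o(\varepsilon).
$$

The $k$ numbers $t_k-t_i+\mathfrak e$ have mean $(1-\theta)\varepsilon+o(\varepsilon)$. By (G1), their variance is

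$$
\big(\tfrac37-\tfrac9{25}\big)t(\bar R)^2+o(\varepsilon^2)=\tfrac37(1-\theta)^2\varepsilon^2\omega^2+o(\varepsilon^2).
$$

Finally, $\nu^2k=(1+o(1))/\varepsilon$ and $h^2=|Z|^2+o(\varepsilon)$. ∎

### C.3 Proofs of the Corollaries

A balanced factorization of $\hat M$ with $R=n$ minimizes $\mathsf{NC}$. Theorem 2 applies to it with $\bar R=R_c$ and $\omega=1$. This gives Corollary 1 and the risk in Corollary 3. In the original units, the population loss of $\hat M$ is $(\sigma^2+\|\hat M-M^*\|_F^2)/2$. Its empirical loss is $(1+o(1))\theta^2\sigma^2/2$, since $\|\rho\|\to1$ by Lemma 1.

For Corollary 2, note that

$$
\nu\|M\|_*=\tau+\nu\|M^*+D\|_*=\tau+\nu\|M^*\|_*+o(\varepsilon).
$$

Applied to $\hat M$, this also justifies the remark after that corollary. By (6), Proposition 1 and (10),

$$
\frac{\mathsf{NC}}\theta=\frac\theta2(\beta^2+s^2)+\nu\|M\|_*=1-\frac\theta2+\nu\|M^*\|_*+\mu\tau-\frac{s^2}2+o(\varepsilon).
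$$

From §C.2, $\mu=(1-\theta)\varepsilon(1+\frac32\omega)+o(\varepsilon)$. Hence

$$
\mu\tau-s^2/2=(1-\theta)^2\varepsilon\big(\tfrac12+\tfrac32\omega-\tfrac3{14}\omega^2\big)+o(\varepsilon).
$$

Subtract the same expression for $\hat M$, in which $(\varepsilon,\omega)$ is replaced by $(\varepsilon\omega^{3/5},1)$. ∎

## D GOOD EVENTS

**Event (G1).** The matrix $\sqrt N\mathcal A^*\xi$ is standard Gaussian. If its singular values are $\sigma_i$, the eigenvalues of $T$ are $1\mp\sigma_i/\sqrt d$ and $m-n$ copies of $1$. The density $\varrho$ in Fact 3 gives the interval $[\sqrt d(1-t),\sqrt d]$ the mass

$$
(1+O(t))\,\frac{4\sqrt{2d}\,(mn)^{1/4}}{3\pi}\,t^{3/2}.
$$

The estimates on $t_i$ follow from Fact 3, since $n^{-1/2}\ll\varepsilon$.

These estimates show that the eigenvalues in $(\kappa,\eta]$ contribute $O(n\sqrt\eta)$ to $\operatorname{tr}T_2^{-1}$. Apply the Marchenko–Pastur law to the remaining eigenvalues and let $\eta\to0$. This gives

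$$
\operatorname{tr}T_2^{-1}=2\sqrt{nd}+m-n+o(n)=d+o(n).
$$

**An auxiliary matrix.** Condition also on $A_\xi$, which is independent of $\mathcal A'$. Let $\Gamma$ be a new standard Gaussian $m\times n$ matrix, and let

$$
A=\frac1{\sqrt d}\begin{pmatrix}0&\Gamma\\\Gamma^T&0\end{pmatrix},\qquad\text{so that}\qquad \langle\Gamma,[Z]\rangle/\sqrt N=\langle A,Z\rangle .
$$

We claim that w.h.p.

$$
\|A\|_2\le2,\qquad \|PAP\|_2=o(\sqrt\varepsilon),\qquad \|T_2^{-1/2}AT_2^{-1/2}\|_2\le\frac C{\sqrt\kappa},\qquad \big\|PAT_2^{-1}AP-\tfrac12P\big\|_2=o(1). \tag{16}
$$

The first three bounds follow from Fact 2(a), (G1) and Gaussian concentration. For the second we use $\sqrt{\ell/n}\lesssim\varepsilon^{5/8}$.

For the fourth, work in the singular bases $(u_i),(v_i)$ of $\mathcal A^*\xi$. The eigenvectors of $T$ are $(u_i,\pm v_i)/\sqrt2$ for $i\le n$, and $(u_i,0)$ for $i>n$. In column $j\le\ell$, the corresponding entries of $AP$ are

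$$
(\Gamma_{ij}\pm\Gamma_{ji})/(2\sqrt d)\qquad\text{and}\qquad \Gamma_{ij}/\sqrt{2d}.
$$

For $i>\ell$ these are independent $\mathcal N(0,1/(2d))$ variables. The remaining rows of $T_2^{-1/2}AP$ have $i\le\ell$ and the minus sign. They have operator norm $O(\sqrt{\ell/n})$ and account for $O(\ell)$ of $\operatorname{tr}T_2^{-1}$. By Fact 2(b), all $\ell$ singular values of $T_2^{-1/2}AP$ on the range of $P$ equal $\sqrt{\operatorname{tr}T_2^{-1}/(2d)}+o(1)$, because $\ell/(\kappa d)\to0$. This proves (16).

Decompose $Z\succeq0$ into blocks according to $P$, and use Cauchy–Schwarz on the off-diagonal blocks. Then (16) gives

$$
|\langle A,Z+\Delta\rangle|\le\sqrt{(2+o(1))\,b(Z)\operatorname{tr}Z}+\frac{Cb(Z)}{\sqrt\kappa}+o(\sqrt\varepsilon)\big(\operatorname{tr}Z+\|\Delta\|_*\big). \tag{17}
$$

Below, $g$ is a standard Gaussian vector in $\xi^\perp$, so $\|g\|=(1+o(1))\sqrt N$ w.h.p. Fact 1 replaces $\langle q,\mathcal A'H\rangle$ by

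$$
\big(\|H\|_F\langle g,q\rangle+\|q\|\langle\Gamma,H\rangle\big)/\sqrt N. \tag{18}
$$

**Event (G2).** By homogeneity, restrict to $\operatorname{tr}Z+\|\Delta\|_*+\|D\|_*\le1$. For the lower bound on $\|\mathcal A'H\|$, use Fact 1 with outer index $(Z,\Delta,D)$ and inner index a unit vector $q$. For the upper bound, put $q$ in the outer index as well. In both cases the inequality required of (18) follows from (17), the estimate on $\|g\|$, and $|\langle\Gamma,D\rangle|/\sqrt N\le2\nu\|D\|_*$.

**Event (G3).** Use Fact 1 with outer index $(q,Y,\Delta)$, inner index $K$, and $H=[Y^K+\Delta]$. It suffices to find an admissible $K$ for which (18) is at least

$$
\langle T,Y^K\rangle-\langle T_1,Y\rangle+\tfrac12\|q\|^2\operatorname{tr}Y-\|q\|\,|Y+\Delta|-o(\varepsilon).
$$

Take $K=\|q\|T_2^{-1}AP$. By (16) it is admissible, and

$$
\langle T,Y^K\rangle=\langle T_1,Y\rangle+\tfrac12\|q\|^2\operatorname{tr}Y+o(\varepsilon),\qquad \langle A,Y^K+\Delta\rangle=\|q\|\operatorname{tr}Y+o(\sqrt\varepsilon).
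$$

Also $\|H\|_F=|Y+\Delta|+o(\sqrt\varepsilon)$, by (2) and $\|K\|_2=o(1)$. So (18) is at least $\|q\|^2\operatorname{tr}Y-\|q\|\,|Y+\Delta|-o(\varepsilon)$, as required.

**Event (G4).** For given $r$, Fact 2(c) and Gaussian concentration show that w.h.p.

$$
\|\mathcal AB\|\le(1+2\nu\sqrt r)\|B\|_F\quad\text{whenever }\operatorname{rank}B\le r .
$$

The case $r=2$ is the first claim. The case $r=j$ gives, by duality and $j\nu^2\to\infty$,

$$
\|\mathcal A^*(p)\hat V\|_F\le3\nu\sqrt j\,\|p\|\quad\text{for all }p,\hat V. \tag{19}
$$

Fix orthonormal $p_1,p_2$, and stack $\sqrt N\mathcal A^*p_1$ and $\sqrt N\mathcal A^*p_2$ into a standard Gaussian $2m\times n$ matrix $\Gamma'$. The function $\min_{\hat V}\|\Gamma'\hat V\|_F$ is $1$-Lipschitz in $\Gamma'$. By Fact 2(d), its mean is at least $0.4\sqrt{jm}$. It therefore exceeds $0.2\sqrt{jm}$ with probability at least $1-e^{-jm/50}$.

Since $jm\gg N$, we may take a union bound over a net of orthonormal pairs with small constant mesh and size $e^{CN}$. Inequality (19) extends the bound from the net to all pairs. ∎

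## E PRELIMINARIES

**Fact 1 (Gordon, 1985).** Let $\mathcal I,\mathcal J$ be compact, and let $a=a(i)$, $v=v(i,j)$ and $\psi=\psi(i,j)$ be continuous. Let the matrix $\mathbf G$ and the vectors $g,g'$ be independent and standard Gaussian. Then

$$
\mathbb P\Big(\min_i\max_j\{a^T\mathbf Gv+\psi\}<0\Big)\le2\,\mathbb P\Big(\min_i\max_j\{\|v\|\langle g,a\rangle+\|a\|\langle g',v\rangle+\psi\}<0\Big).
$$

This is the form in Thrampoulidis et al. (2015), except that $v$ may depend on both indices. The proof is unchanged. Add $g_0\|a\|\|v\|$ to the first process, with $g_0$ an independent standard normal. Its covariance then exceeds that of the second process by

$$
\big(\|a\|\|a'\|-\langle a,a'\rangle\big)\big(\|v\|\|v'\|-\langle v,v'\rangle\big).
$$

This is nonnegative and vanishes when $i=i'$, which is the hypothesis of Gordon's comparison theorem. Conditioning on $g_0\le0$ gives the factor two.

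**Fact 2 (Chevet and Gordon inequalities; see Vershynin, 2018, Chapters 7, 8 and 11).** Let $\Gamma$ be a standard Gaussian $p\times r$ matrix, and let $D_1,D_2$ be deterministic.

- (a) $\mathbb E\|D_1\Gamma D_2\|_2\le\|D_1\|_2\|D_2\|_F+\|D_1\|_F\|D_2\|_2$.
- (b) $\mathbb E\sup_{\|v\|=1}\big|\|D_1\Gamma v\|-\|D_1\|_F\big|\le C\|D_1\|_2\sqrt r$.
- (c) For a subset $\mathcal T$ of the unit sphere, $\mathbb E\sup_{v\in\mathcal T}\|\Gamma v\|\le\sqrt p+\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$.
- (d) If $p\ge r$, the least singular value of $\Gamma$ has mean at least $\sqrt p-\sqrt r$.

**Fact 3 (Marchenko–Pastur law and rigidity).** Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of a standard Gaussian $m\times n$ matrix, with $n\le m=O(n)$. Their asymptotic density, normalized to total mass $n$, is

$$
\varrho(x)=\frac1{\pi x}\sqrt{(d-x^2)\big(x^2-(\sqrt m-\sqrt n)^2\big)},\qquad \sqrt m-\sqrt n\le x\le\sqrt d .
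$$

The value of the Stieltjes transform at the upper edge gives $\int\varrho(x)(1-x^2/d)^{-1}dx=\sqrt{nd}$. If $\gamma_i$ is defined by $\int_{\gamma_i}^{\sqrt d}\varrho=i$, then w.h.p. $|\sigma_i-\gamma_i|\le1$ for all $i\le n/2$. This last statement is a weak form of the eigenvalue rigidity theorem of Bloemendal et al. (2014).
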